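\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EB}{\mathrm{EB}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{fact}{Fact}

\begin{document}
\title{\textbf{On the Error Bound Condition for Definable Composite Problems with Generic Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds give fast convergence to non-isolated solutions, but for nonconvex problems they are usually verified one model at a time. We characterize when they hold for $g(x)+h(F(x)-b)$ and almost every data vector $b$. We assume that $g,h,F$ are definable (for instance, semialgebraic), that $F$ is continuously differentiable, and that $g,h$ are closed and continuous on their domains. For almost every $b$, each critical point has a unique multiplier $\lambda$, and the error bound holds there if and only if it holds separately for $g+\langle\lambda,F\rangle$ and $h-\langle\lambda,\cdot\rangle$. Only $b$ varies, so the symmetries of the model are preserved. It follows that, for almost all data, the error bound and the \L{}ojasiewicz inequality with exponent $1/2$ hold at every critical point of quadratically constrained quadratic programs, least-squares problems with quadratic measurements, rank-constrained linear least-squares problems, and least-squares deep linear networks with weight decay. For phase retrieval and factorized matrix recovery, with arbitrary measurements, arbitrary rank and almost all data, every bounded sequence of the cubic regularization method converges Q-quadratically to a local minimizer. For cubic measurements, the error bound can fail on an open set of data.
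\end{abstract}

\section{Introduction}
Consider the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\RR^n}\ f_b(x):=g(x)+h(F(x)-b),
\end{equation}
where $F:\RR^n\to\RR^m$ is a smooth model and $b\in\RR^m$ is the data. The regularizer $g$ and the loss $h$ may be nonconvex, nonsmooth and extended-real-valued. When the model has symmetries or redundant parameters, the solutions of \eqref{eq:P} are not isolated. Convergence rates are then derived from one of the following conditions, in which $\crit p=\{x:0\in\partial p(x)\}$.

\begin{defi}[EB and KL Conditions]
Let $\bar x\in\crit p$, $\gamma\in(0,1]$ and $\theta\in(0,1)$. The function $p$ satisfies the error bound $\EB(\gamma)$ at $\bar x$ if, for some $\kappa>0$ and all $x\in\dom p$ near $\bar x$,
$$\dist(x,\crit p)\le\kappa\,\dist(0,\partial p(x))^\gamma .$$
It satisfies the Kurdyka--\L{}ojasiewicz inequality $\KL(\theta)$ at $\bar x$ if, in the same sense,
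$$|p(x)-p(\bar x)|^\theta\le\kappa\,\dist(0,\partial p(x)).$$
\end{defi}

The conditions $\EB(1)$ and $\KL(1/2)$ underlie the linear convergence of many first-order methods \cite{LT93,LP18}. Yue, Zhou and So \cite{YZS19} proved that a Lipschitzian error bound for the second-order critical points makes the cubic regularization (CR) method \cite{NP06} converge quadratically. They verified that bound for Gaussian phase retrieval and for matrix recovery under a restricted isometry property, with noiseless data and known rank. This leaves a basic question: does the error bound depend on such favorable assumptions, or is it the typical behavior of these problems?

The available answers need additional structure. For convex problems with affine $F$, Zhou and So \cite{ZS17} reduce the error bound to a property of the regularizer and a regularity condition on an intersection of sets, and they show that it can fail for the nuclear norm. The chain rules for KL exponents of Li and Pong \cite{LP18} and of Josz and Ouyang \cite{JO26} require a Jacobian that is surjective or of constant rank. The latter paper also gives a symmetry rule and computes exponents at global minimizers of several factorization problems. For noiseless over-parameterized symmetric matrix sensing, the exponent is $3/4$. Ding \cite{D26} relates quadratic growth of Burer--Monteiro formulations to strict complementarity, and Chen, Jiang and Wang \cite{CJW25} treat regularized deep matrix factorization with a fully observed target. Drusvyatskiy, Ioffe and Lewis \cite{DIL16} prove that semialgebraic problems are nondegenerate when both $b$ and an added linear term $\langle v,x\rangle$ are generic. That linear term destroys the symmetries and leaves finitely many critical points, so their theorem does not describe problem \eqref{eq:P} itself.

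In this paper $g$, $h$ and $F$ are fixed and only $b$ is generic. For $\lambda\in\RR^m$, put
$$g_\lambda(x):=g(x)+\langle\lambda,F(x)\rangle,\qquad h_\lambda(y):=h(y)-\langle\lambda,y\rangle .$$
Suppose that the three maps are definable, $F$ is $C^1$, and $g,h$ are closed and continuous on their domains. Fix a rational $\gamma\in(0,1]$. Our main result (Theorem~\ref{thm:main}) states that for almost every $b$, every critical point $\bar x$ of $f_b$ has a unique multiplier $\bar\lambda$, and
$$
f_b\text{ satisfies }\EB(\gamma)\text{ at }\bar x
\iff
\begin{cases}
g_{\bar\lambda}\text{ satisfies }\EB(\gamma)\text{ at }\bar x,\\
h_{\bar\lambda}\text{ satisfies }\EB(\gamma)\text{ at }F(\bar x)-b.
\end{cases}
$$
The implication from right to left also holds for $\KL(\theta)$. Thus, for generic data, coupling a model to a loss neither creates nor removes degeneracy. We assume no convexity, rank condition, constraint qualification or second-order condition.

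The right-hand side is often easy to check. If $g$ and $F$ are quadratic, then $g_\lambda$ is a quadratic function, for which the error bound is linear algebra. We obtain $\EB(1)$ and $\KL(1/2)$ at all critical points, for almost every $b$ and every piecewise quadratic $h$, in each of these cases:
\begin{itemize}
\item $F$ is quadratic and $g$ is piecewise quadratic;
\item $F$ is affine and $g$ is a piecewise quadratic function of singular values or eigenvalues, such as a rank or orthogonality constraint;
\item $F$ is a linear image of a product of any number of matrices, and $g$ is weight decay.
\end{itemize}
For the two problems of \cite{YZS19}, any noise with a density therefore makes bounded CR sequences converge quadratically to local minimizers, almost surely, whatever the measurements and the rank. These results are local and their constants are not explicit. Noiseless data may be exceptional, and the limit need not be a global minimizer.

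The main step is an error bound for the multiplier, which holds for generic $b$ however degenerate $f_b$ is (Theorem~\ref{thm:mult}). It is a real, nonsmooth relative of Teissier's idealistic Bertini theorem \cite{T77}, which controls the parameter derivatives of an analytic family by its other derivatives at generic parameters. Our proofs use parametrized curve selection, the ``wing'' technique of stratification theory; see, e.g., \cite{L98}.

Section~\ref{sec:def} collects the tools from definable geometry, and Section~\ref{sec:eb} proves the characterization. Section~\ref{sec:cr} applies it to the CR method. Section~\ref{sec:app} treats the three classes above, and Section~\ref{sec:con} concludes.

\subsection{Notations}
Norms are Euclidean (Frobenius for matrices), $F'$ is the Jacobian of $F$, and $\dist(x,\emptyset)=+\infty$. We write $\hat\partial p$, $\partial p$ and $\partial^\infty p$ for the Fr\'echet, limiting and horizon subdifferentials \cite{RW98}. A critical point of a $C^2$ function is \emph{second-order critical} if the Hessian there is positive semidefinite. The letter $C$ denotes a constant that may change from line to line.

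We fix an o-minimal structure on the real field \cite{vdD98}. The reader may read ``definable'' as ``semialgebraic'' throughout. Sets described by first-order formulas in definable objects are definable. A property holds for \emph{generic} $b$ if it holds outside a definable set with empty interior. A function $p:\RR^N\to\RR\cup\{+\infty\}$ is \emph{admissible} if it is proper, lower semicontinuous, definable, and continuous relative to $\dom p$.

\section{Definable Families of Curves}\label{sec:def}
We use the following standard properties; see \cite{vdD98,vdDM96}.

\begin{fact}\label{fact:omin}
\begin{enumerate}
\item[(i)] A definable family of nonempty sets has a definable selection.
\item[(ii)] A definable function $(0,1)\to[-\infty,\infty]$ is monotone near $0$.
\item[(iii)] A definable set with empty interior is nowhere dense and Lebesgue null. If it lies in $\RR^m\times\RR$, then its fiber over a generic $b\in\RR^m$ is finite.
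\item[(iv)] A definable map on an open set is $C^1$ on a dense open definable subset.
\item[(v)] For a definable $C^1$ map from a definable $C^1$ manifold to $\RR^m$, a generic $b$ is a regular value.
\end{enumerate}
\end{fact}

\begin{fact}[Projection formula \cite{BDLS07}]\label{fact:proj}
The domain of an admissible function $p$ can be partitioned into finitely many definable $C^1$ manifolds $M$, called strata, such that $p|_M$ is $C^1$ and, for all $x\in M$ and $d\in T_xM$,
$$\langle v,d\rangle=D(p|_M)(x)d\quad\forall v\in\partial p(x),\qquad \langle v,d\rangle=0\quad\forall v\in\partial^\infty p(x).$$
\end{fact}

A \emph{box} is a set $B\times(0,\tau)$, where $B\subset\RR^m$ is an open ball and $\tau>0$. To \emph{shrink} a box is to replace it by a box contained in it; the balls need not be concentric. We shall use the following principle.
\begin{quote}
(U) If a definable set contains a segment $\{b\}\times(0,\tau_b)$, $\tau_b>0$, for each $b$ in a ball, then it contains a box over a smaller ball.
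\end{quote}
Indeed, $\tau_b$ can be selected definably, and it is then continuous on some ball. The next lemma is a version of the wing lemma.

\begin{lem}\label{lem:wing}
\begin{enumerate}
\item[(i)] Let $u:B\times(0,\tau)\to\RR^N$ be definable, with $u(b,t)\to u_0(b)\in\RR^N$ as $t\downarrow0$ for each $b$. After shrinking, $u$ and $u_0$ are $C^1$, the maps $u(\cdot,t)$ have a common Lipschitz constant, and $u(\cdot,t)\to u_0$ and $D_bu(\cdot,t)\to Du_0$ uniformly on $B$.
\item[(ii)] Let $E\subset B\times(0,1)\times\RR^N$, $w_0:B\to\RR^N$ and $\psi:E\to[0,\infty)$ be definable. Suppose that for each $b\in B$ there are $(b,t_k,w_k)\in E$ with $t_k\to0$, $w_k\to w_0(b)$ and $\psi(b,t_k,w_k)\to0$. Then on some box there is a definable map $w$ with $(b,t,w(b,t))\in E$ such that $w(b,t)\to w_0(b)$ and $\psi(b,t,w(b,t))\to0$, both with all the properties in (i).
\end{enumerate}
\end{lem}
\begin{proof}
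(i) By Fact~\ref{fact:omin}(iii)--(iv) and (U), we may assume that $u$ and $u_0$ are $C^1$ and that $Du_0$ is bounded. Treating the coordinates of $u-u_0$ in turn, we may also assume that $N=1$ and $u_0=0$.

Fix $i$. The limit $\omega(b)=\lim_{t\downarrow0}\partial_{b_i}u(b,t)\in[-\infty,\infty]$ exists and is definable. Suppose that $\omega>0$ on a ball. Since $\min\{\omega,1\}$ is continuous on a smaller ball, (U) gives a box on which $\partial_{b_i}u\ge c>0$. On this box, increasing $b_i$ by $s$ increases $u$ by at least $cs$ for every $t$. This contradicts $u\to0$. Likewise, $\omega<0$ cannot hold on a ball.

After shrinking, the continuous function $v=|u|+\|D_bu\|$ therefore tends to $0$ for each $b$. By Fact~\ref{fact:omin}(ii) and (U), we may assume that $v$ is nondecreasing in $t$ on the whole box. Dini's theorem gives uniform convergence on a closed ball inside $B$. The Lipschitz bound follows.

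(ii) Let $\mu(b,t)$ be the infimum of $\|w-w_0(b)\|+\psi(b,t,w)$ over all $w$ with $(b,t,w)\in E$. It has a limit as $t\downarrow0$ by Fact~\ref{fact:omin}(ii), and this limit is $0$ by assumption. By (U), $\mu$ is finite on a box. Select $w(b,t)$ definably with value at most $\mu(b,t)+t$, and apply (i).
\end{proof}

The second lemma is a variant of Ioffe's Sard theorem \cite{I07}.

\begin{lem}\label{lem:fiber}
Let $K\subset\RR^N$ be definable, let $H:\RR^N\to\RR^m$ be continuous and definable, and put $K_b=K\cap H^{-1}(b)$. For generic $b$ and every $\bar z\in\cl K$ with $H(\bar z)=b$, there is a $\kappa>0$ such that
$$\dist(z,K_b)\le\kappa\|H(z)-b\|\quad\text{for all }z\in K\text{ near }\bar z.$$
In particular, $\bar z\in\cl K_b$.
\end{lem}
\begin{proof}
Otherwise, for each $b$ in some ball, the bound fails at a definably selected point $z_0(b)$. There are then $z_k\to z_0(b)$ in $K$ with $\dist(z_k,K_b)>kt_k$, where $t_k:=\|H(z_k)-b\|$. Here $t_k>0$ because $z_k\notin K_b$, and $t_k\to0$. Lemma~\ref{lem:wing}(ii) gives $z(b,t)\in K$, Lipschitz in $b$ uniformly in $t$, such that
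$$\|H(z(b,t))-b\|\le t,\qquad t/\dist(z(b,t),K_b)\to0 .$$
Fix $b$. For small $t$, the continuous map $a\mapsto b+a-H(z(a,t))$ sends the closed ball of radius $t$ about $b$ into itself. By Brouwer's theorem it has a fixed point $a$. Then $z(a,t)\in K_b$, so $\dist(z(b,t),K_b)\le Ct$, a contradiction.
\end{proof}

\section{Error Bounds for Generic Data}\label{sec:eb}
\begin{ass}\label{ass:main}
The functions $g$ and $h$ are admissible, and $F$ is $C^1$ and definable.
\end{ass}

Define the perturbed optimality system
$$\Gamma_b:=\{(x,\lambda,e):\ \lambda\in\partial h(F(x)-b),\ \ e\in\partial g(x)+F'(x)^T\lambda\}.$$
We call $\lambda$ a \emph{multiplier} of $x$ if $(x,\lambda,0)\in\Gamma_b$. For $z=(x,y)\in\RR^n\times\RR^m$, put
$$H(z):=F(x)-y,\qquad L_\lambda(z):=g_\lambda(x)+h_\lambda(y).$$
We first check that $\Gamma_b$ describes $\partial f_b$ exactly. The transversality argument is standard; compare \cite{DIL16}.

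\begin{prop}\label{prop:chain}
Under Assumption~\ref{ass:main}, the following hold for generic $b$.
\begin{enumerate}
\item[(i)] $e\in\partial f_b(x)$ if and only if $(x,\lambda,e)\in\Gamma_b$ for some $\lambda$.
\item[(ii)] Every $\bar x\in\crit f_b$ has exactly one multiplier $\bar\lambda$. If $(x_k,\lambda_k,e_k)\in\Gamma_b$, $x_k\to\bar x$ and $e_k\to0$, then $\lambda_k\to\bar\lambda$.
\end{enumerate}
\end{prop}
\begin{proof}
A generic $b$ is a regular value of $H$ on every product $M\times M'$ of a stratum of $g$ and a stratum of $h$. For $x\in M$ and $y=F(x)-b\in M'$, this means that
\begin{equation}\label{eq:trans}
F'(x)^T\lambda\perp T_xM\ \text{ and }\ \lambda\perp T_yM'\quad\Longrightarrow\quad\lambda=0 .
\end{equation}
By Fact~\ref{fact:proj}, it follows that
\begin{equation}\label{eq:cq}
-F'(x)^T\lambda\in\partial^\infty g(x)\ \text{ and }\ \lambda\in\partial^\infty h(y)\quad\Longrightarrow\quad\lambda=0 .
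\end{equation}
Hence the chain rule \cite[Theorem 10.6]{RW98} applies to the composition of $g(x)+h(y)$ with $x\mapsto(x,F(x)-b)$. It gives the ``only if'' part of (i).

For the converse, apply Lemma~\ref{lem:fiber} to the set $\{(x,y,v,\lambda):v\in\hat\partial g(x),\,\lambda\in\hat\partial h(y)\}$ and the map $F(x)-y$. For generic $b$, any $(x,v,\lambda)$ with $v\in\partial g(x)$ and $\lambda\in\partial h(F(x)-b)$ is then a limit of triples with $v_k\in\hat\partial g(x_k)$ and $\lambda_k\in\hat\partial h(F(x_k)-b)$. Since $v_k+F'(x_k)^T\lambda_k\in\hat\partial f_b(x_k)$ and $f_b(x_k)\to f_b(x)$, we get $v+F'(x)^T\lambda\in\partial f_b(x)$.

For (ii), a multiplier exists by (i). The difference of two multipliers satisfies the premise of \eqref{eq:trans} by Fact~\ref{fact:proj}, so it is zero. If $\|\lambda_k\|\to\infty$ along a subsequence, then a cluster point of $\lambda_k/\|\lambda_k\|$ violates \eqref{eq:cq}. Thus $\{\lambda_k\}$ is bounded, and each of its cluster points is a multiplier of $\bar x$. Both limit arguments use \cite[Proposition 8.7]{RW98} and the continuity of $g$ and $h$ on their domains.
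\end{proof}

The convergence in (ii) in fact has a Lipschitz rate.

\begin{thm}\label{thm:mult}
Under Assumption~\ref{ass:main}, the following holds for generic $b$. For every $\bar x\in\crit f_b$, with multiplier $\bar\lambda$, there are $\kappa,\epsilon>0$ such that
\begin{equation}\label{eq:mult}
\|\lambda-\bar\lambda\|\le\kappa\|e\|\quad\text{whenever }(x,\lambda,e)\in\Gamma_b,\ \|x-\bar x\|\le\epsilon,\ \|e\|\le\epsilon .
\end{equation}
\end{thm}
\begin{proof}
The set of $b$ for which the statement fails is definable. Suppose that it contains a ball $B$. We may assume that Proposition~\ref{prop:chain} holds on $B$. Select definably a critical point $x_0(b)$ at which \eqref{eq:mult} fails, and let $\lambda_0(b)$ be its multiplier.

For each $b$ there are $(x_k,\lambda_k,e_k)\in\Gamma_b$ with $x_k\to x_0(b)$, $e_k\to0$ and $\|\lambda_k-\lambda_0(b)\|>k\|e_k\|$. By Proposition~\ref{prop:chain}, $\lambda_k\to\lambda_0(b)$. Take $t_k=\|e_k\|+\|\lambda_k-\lambda_0(b)\|^2$ and apply Lemma~\ref{lem:wing}(ii). On a box we obtain a definable $C^1$ map $(x,\lambda,e)(b,t)\in\Gamma_b$ such that $x(b,t)\to x_0(b)$, $D_bx$ is bounded, and
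\begin{equation}\label{eq:bad}
\|e(b,t)\|\le t,\qquad \frac{t}{\|\lambda(b,t)-\lambda_0(b)\|}\to0 .
\end{equation}

Consider the values $V(b,t)=f_b(x(b,t))$ and $V_0(b)=f_b(x_0(b))$. By admissibility, $V(b,t)\to V_0(b)$. After shrinking, each of the four maps $x$, $F(x)-b$, $x_0$ and $F(x_0)-b$ takes values in a single stratum. (Apply Lemma~\ref{lem:wing}(i) to the integer index of the stratum.) By Fact~\ref{fact:proj}, $V$ is $C^1$, with differential
$$dV=\langle e-F'(x)^T\lambda,\,dx\rangle+\langle\lambda,\,F'(x)\,dx-db\rangle=\langle e,dx\rangle-\langle\lambda,db\rangle .$$
The same computation applies to $V_0$ with $e=0$. Therefore
\begin{equation}\label{eq:dV}
\partial_tV=\langle e,\partial_tx\rangle,\qquad\nabla_bV=(D_bx)^Te-\lambda,\qquad\nabla V_0=-\lambda_0 .
\end{equation}
For fixed $b$, each coordinate of $x(b,\cdot)$ is monotone near $0$. Hence, for small $t$,
$$|V(b,t)-V_0(b)|\le\int_0^ts\,\|\partial_sx(b,s)\|\,ds\le t\,\|x(b,t)-x_0(b)\|_1 .$$
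So the definable function $u=(V-V_0)/t$ tends to $0$ for each $b$. By Lemma~\ref{lem:wing}(i), $\nabla_bu\to0$ after shrinking. Now \eqref{eq:dV} gives
$$\lambda(b,t)-\lambda_0(b)=(D_bx)^Te-t\,\nabla_bu=O(t),$$
which contradicts \eqref{eq:bad}.
\end{proof}

\noindent{\bf Remark.} For $g=0$ and $h=\frac12\|\cdot\|^2$, the multiplier is the residual $F(x)-b$. Theorem~\ref{thm:mult} then reads $\|F(x)-F(\bar x)\|\le\kappa\|\nabla f_b(x)\|$. For generic data, the predictions of every definable $C^1$ model thus satisfy a Lipschitzian error bound, even when its parameters do not.

\medskip
We can now prove the characterization.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds, and let $\gamma\in(0,1]$ be rational. For generic $b$, the following hold at every $\bar x\in\crit f_b$, where $\bar\lambda$ is its unique multiplier and $\bar y=F(\bar x)-b$.
\begin{enumerate}
\item[(i)] $f_b$ satisfies $\EB(\gamma)$ at $\bar x$ if and only if $g_{\bar\lambda}$ and $h_{\bar\lambda}$ satisfy $\EB(\gamma)$ at $\bar x$ and $\bar y$, respectively.
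\item[(ii)] If $g_{\bar\lambda}$ and $h_{\bar\lambda}$ satisfy $\KL(\theta)$ at $\bar x$ and $\bar y$, respectively, then $f_b$ satisfies $\KL(\theta)$ at $\bar x$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $L_{\bar\lambda}$ is separable, it satisfies $\EB(\gamma)$ at $\bar z=(\bar x,\bar y)$ exactly when both of its summands do. Let $K=\bigcup_\lambda\crit L_\lambda$, which is definable. We consider only those $b$ for which Proposition~\ref{prop:chain}, Theorem~\ref{thm:mult} and Lemma~\ref{lem:fiber} (for $K$ and $H$) hold. For such $b$,
$$K_b=\{(x,F(x)-b):x\in\crit f_b\}.$$

\emph{Step 1: proof of (ii) and of sufficiency in (i).} Let $x$ be near $\bar x$, let $e\in\partial f_b(x)$, and put $z=(x,F(x)-b)$. It is enough to treat small $e$, since the left-hand sides of both inequalities are bounded on $\dom f_b$ near $\bar x$. Choose $\lambda$ with $(x,\lambda,e)\in\Gamma_b$. Then
$$\big(e+F'(x)^T(\bar\lambda-\lambda),\ \lambda-\bar\lambda\big)\in\partial L_{\bar\lambda}(z),$$
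so Theorem~\ref{thm:mult} yields
\begin{equation}\label{eq:resid}
\dist(0,\partial L_{\bar\lambda}(z))\le C\|e\| .
\end{equation}
Statement (ii) follows from \eqref{eq:resid} and the identity
$$f_b(x)-f_b(\bar x)=\big[g_{\bar\lambda}(x)-g_{\bar\lambda}(\bar x)\big]+\big[h_{\bar\lambda}(F(x)-b)-h_{\bar\lambda}(\bar y)\big].$$

Suppose that $L_{\bar\lambda}$ satisfies $\EB(\gamma)$ at $\bar z$. We may assume $e\ne0$. By \eqref{eq:resid}, there is a $z'\in\crit L_{\bar\lambda}\subset K$ with $\|z-z'\|\le C\|e\|^\gamma$. This point is near $\bar z$, and $\|H(z')-b\|\le C\|e\|^\gamma$ because $H(z)=b$. Lemma~\ref{lem:fiber} gives $\dist(z',K_b)\le C\|e\|^\gamma$. Hence $\dist(x,\crit f_b)\le\dist(z,K_b)\le C\|e\|^\gamma$.

\emph{Step 2: necessity in (i).} Suppose that necessity fails for all $b$ in a ball $B$. Select definably $z_0(b)=(x_0(b),y_0(b))\in K_b$, with multiplier $\lambda_0(b)$, such that $f_b$ satisfies $\EB(\gamma)$ at $x_0(b)$ and $L_{\lambda_0(b)}$ violates it at $z_0(b)$. Write $Z(b)=\crit L_{\lambda_0(b)}$.

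For each $b$ there are $z_k\to z_0(b)$ with $\dist(z_k,Z(b))>k\dist(0,\partial L_{\lambda_0(b)}(z_k))^\gamma$. Apply Lemma~\ref{lem:wing}(ii) with $t_k=(\dist(z_k,Z(b))/k)^{1/\gamma}$. After shrinking $B$, we obtain a continuous definable map $z(a,t)$ such that, uniformly in $a\in B$,
\begin{equation}\label{eq:bad2}
z(a,t)\to z_0(a),\qquad \dist\big(0,\partial L_{\lambda_0(a)}(z(a,t))\big)<t,\qquad\frac{t^\gamma}{\dist(z(a,t),Z(a))}\to0 .
\end{equation}

We first reparametrize these curves so that they satisfy $H=b$. We may assume that $z_0$ is bounded, so that $\eta(t)=\sup_{a\in B}\|H(z(a,t))-a\|\to0$. Let $b$ lie in the concentric ball of half the radius, and let $t$ be small. The fixed point argument of Lemma~\ref{lem:fiber} gives an $a=a(b,t)\in B$, which we select definably, with $\|a-b\|\le\eta(t)$ and $H(z(a,t))=b$. Thus
$$\tilde z(b,t):=z(a(b,t),t)$$
has the form $(\tilde x,F(\tilde x)-b)$ and tends to $z_0(b)$. Take $(v_1,v_2)\in\partial L_{\lambda_0(a)}(\tilde z)$ of norm less than $t$. Then
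$$\big(\tilde x,\ \lambda_0(a)+v_2,\ v_1+F'(\tilde x)^Tv_2\big)\in\Gamma_b .$$
For each fixed $b$, Theorem~\ref{thm:mult} and the error bound for $f_b$ now give
\begin{equation}\label{eq:two}
\|\lambda_0(a(b,t))-\lambda_0(b)\|=O(t),\qquad\dist(\tilde z(b,t),K_b)=O(t^\gamma).
\end{equation}

Select definably $w(b,t)\in K_b$ with $\|w-\tilde z\|\le\dist(\tilde z,K_b)+t$. Then $w(b,t)\to z_0(b)$. By \eqref{eq:mult} with $e=0$, all critical points of $f_b$ near $x_0(b)$ have multiplier $\lambda_0(b)$. Hence $w(b,t)\in Z(b)$ for small $t$. By (U) and Lemma~\ref{lem:wing}(i), there is a smaller box $B'\times(0,\tau)$ on which this inclusion holds, the maps $w(\cdot,t)$ have a common Lipschitz constant, and $\lambda_0$ is $C^1$ of constant rank.

Fix $b\in B'$ and let $a=a(b,t)$, which tends to $b$. By the constant rank theorem and \eqref{eq:two}, there is a $b'\in B'$ with
$$\lambda_0(b')=\lambda_0(a),\qquad\|b'-b\|\le C\|\lambda_0(a)-\lambda_0(b)\|=O(t).$$
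Then $w(b',t)\in Z(b')=Z(a)$, and so
$$\dist(z(a,t),Z(a))\le\|\tilde z(b,t)-w(b,t)\|+\|w(b,t)-w(b',t)\|=O(t^\gamma).$$
This contradicts the uniform convergence in \eqref{eq:bad2}.
\end{proof}

\noindent{\bf Remark.} Both directions of (i) need generic data. Take $n=m=1$, $h(y)=y^2/2$ and $b=\bar x=0$, so that $\bar\lambda=0$. If $g=0$ and $F(x)=x^2$, then $g_0$ and $h_0$ satisfy $\EB(1)$ and $f_0$ does not. If $g(x)=x^4$ and $F(x)=x$, then $f_0$ satisfies $\EB(1)$ and $g_0$ does not.

\section{Quadratic Convergence of the CR Method for Generic Data}\label{sec:cr}
A \emph{CR sequence} for a $C^2$ function $f$ is given by $x^{k+1}=x^k+d^k$, where $d^k$ is a global minimizer of
$$m_k(d)=f(x^k)+\langle\nabla f(x^k),d\rangle+\tfrac12\langle\nabla^2f(x^k)d,d\rangle+\tfrac{\sigma_k}6\|d\|^3,$$
the parameters $\sigma_k$ lie in a compact subset of $(0,\infty)$, and $f(x^{k+1})\le m_k(d^k)$. If $\nabla^2f$ is locally Lipschitz and $f$ has bounded level sets, the usual doubling rule for $\sigma_k$ produces a bounded CR sequence from any initial point \cite{NP06}.

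\begin{fact}[\cite{NP06}]\label{fact:cr}
Every CR sequence satisfies $f(x^k)-f(x^{k+1})\ge\frac{\sigma_k}{12}\|d^k\|^3$ and
$$\nabla f(x^k)+\nabla^2f(x^k)d^k+\tfrac{\sigma_k}2\|d^k\|d^k=0,\qquad\nabla^2f(x^k)+\tfrac{\sigma_k}2\|d^k\|I\succeq0 .$$
\end{fact}

The next lemma identifies $\EB(1)$ with the Morse--Bott property. For local minimizers it is due to Rebjock and Boumal \cite{RB23}. We include a proof that covers all critical points.

\begin{lem}\label{lem:mb}
Let $p$ be $C^2$, $\bar x\in\crit p$ and $k=\dim\ker\nabla^2p(\bar x)$. Then $p$ satisfies $\EB(1)$ at $\bar x$ if and only if $\crit p$ contains a $k$-dimensional $C^1$ manifold through $\bar x$. In that case $\KL(1/2)$ holds at $\bar x$. If moreover $\nabla^2p(\bar x)\succeq0$, then $\bar x$ is a local minimizer and all nearby critical points are second-order critical.
\end{lem}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto the range of $\nabla^2p(\bar x)$. The map $\Pi\nabla p$ is a submersion onto this range at $\bar x$. Near $\bar x$, its zero set $\mathcal M$ is therefore a $k$-dimensional $C^1$ manifold that contains $\crit p$, and $\dist(x,\mathcal M)\le C\|\nabla p(x)\|$. If $\crit p$ contains a $k$-dimensional manifold through $\bar x$, then $\crit p=\mathcal M$ locally, and $\EB(1)$ follows.

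Conversely, assume $\EB(1)$ with constant $\kappa$. The map $(I-\Pi)\nabla p$ has zero derivative at $\bar x$, so it is $\frac1{2\kappa}$-Lipschitz nearby. Let $\hat x$ denote a critical point nearest to $x$. For $x\in\mathcal M$ near $\bar x$,
$$\|x-\hat x\|\le\kappa\|(I-\Pi)(\nabla p(x)-\nabla p(\hat x))\|\le\tfrac12\|x-\hat x\|.$$
Thus $\crit p=\mathcal M$ locally. In particular, $p$ is constant on $\mathcal M$ near $\bar x$. For all $x$ near $\bar x$, it follows that $|p(x)-p(\bar x)|\le C\|x-\hat x\|^2\le C\|\nabla p(x)\|^2$.

Finally, let $\nabla^2p(\bar x)\succeq0$. At nearby points of $\mathcal M$, the Hessian vanishes on the tangent space, and by continuity its remaining eigenvalues exceed some $\mu>0$. Since $x-\hat x$ is normal to $\mathcal M$, Taylor's formula gives $p(x)\ge p(\bar x)+\frac\mu4\|x-\hat x\|^2$ near $\bar x$.
\end{proof}

\begin{thm}\label{thm:cr}
Let $g,h,F$ be finite-valued and definable, with locally Lipschitz second derivatives. Suppose that, for every $\lambda$, the functions $g_\lambda$ and $h_\lambda$ satisfy $\EB(1)$ at all of their critical points. Then the following hold for generic $b$.
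\begin{enumerate}
\item[(i)] Every second-order critical point of $f_b$ is a local minimizer.
\item[(ii)] Every bounded CR sequence for $f_b$ converges at least Q-quadratically to a local minimizer.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main}, $f=f_b$ satisfies $\EB(1)$ at all critical points. Lemma~\ref{lem:mb} gives (i). For (ii), we localize the argument of \cite[Lemma 1 and Theorem 2]{YZS19}.

By Fact~\ref{fact:cr}, $d^k\to0$ and all accumulation points are second-order critical. Let $\hat x^k$ be a critical point nearest to $x^k$, and put $\delta_k=\|x^k-\hat x^k\|\to0$ and $s_k=\|d^k\|$. The accumulation points form a compact set. Hence $\EB(1)$ and Lemma~\ref{lem:mb} give, for some $\kappa$ and all large $k$,
$$\delta_k\le\kappa\|\nabla f(x^k)\|,\qquad A_k:=\nabla^2f(\hat x^k)\succeq0 .$$
Let $L$ be a Lipschitz constant of $\nabla^2f$ on a ball containing all $x^k$ and $\hat x^k$. Fact~\ref{fact:cr} gives
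$$\big(A_k+\tfrac{\sigma_ks_k}2I\big)(x^{k+1}-\hat x^k)=\big[A_k(x^k-\hat x^k)-\nabla f(x^k)\big]+\big(A_k-\nabla^2f(x^k)\big)d^k+\tfrac{\sigma_ks_k}2(x^k-\hat x^k).$$
Taking norms, we get $\frac{\sigma_ks_k}2(s_k-\delta_k)\le\frac L2\delta_k^2+L\delta_ks_k+\frac{\sigma_ks_k}2\delta_k$, and so $s_k\le C\delta_k$. Consequently,
$$\delta_{k+1}\le\kappa\|\nabla f(x^{k+1})\|\le\tfrac\kappa2(L+\sigma_k)s_k^2\le C\delta_k^2 .$$
Thus $\sum_ks_k<\infty$, and $x^k$ converges to a point $x^*$, which is a local minimizer by (i). For large $k$, we have $\|x^{k+1}-x^*\|\le C\sum_{j>k}\delta_j\le C\delta_{k+1}\le C\|x^k-x^*\|^2$.
\end{proof}

\section{Applications to Structured Problems}\label{sec:app}
Let $\mathcal C$ be the class of admissible functions $p$ such that, for every $v$, the function $p-\langle v,\cdot\rangle$ satisfies $\EB(1)$ and $\KL(1/2)$ at all of its critical points. By Lemma~\ref{lem:mb}, $\mathcal C$ contains every definable $C^2$ function whose Hessian is everywhere nonsingular.

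\subsection{Quadratic Models}
A proper function is \emph{piecewise quadratic} if its domain is a finite union of closed polyhedra $P_i$, on each of which it equals a polynomial $q_i$ of degree at most two. Such a function is admissible, and it need not be convex. The next lemma is essentially known \cite{R81,LP18}.

\begin{lem}\label{lem:plq}
Every piecewise quadratic function $p$ belongs to $\mathcal C$. Moreover, there are $\kappa,\epsilon>0$ such that $\dist(x,\crit p)\le\kappa\|v\|$ whenever $v\in\partial p(x)$ and $\|v\|\le\epsilon$.
\end{lem}
\begin{proof}
Adding a linear function preserves the hypothesis, so it is enough to treat $p$ itself. We have $v\in\hat\partial p(x)$ exactly when $x\in\dom p$ and $v-\nabla q_i(x)$ is normal to $P_i$ at $x$ for each $P_i\ni x$. This is a Boolean combination of finitely many linear inequalities in $(x,v)$. The closure of its solution set is the graph of $\partial p$, which is therefore a finite union of polyhedra. The error bound follows from Robinson's theorem that multifunctions with such graphs are locally upper Lipschitz \cite{R81}.

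Let $x$ be near $\bar x\in\dom p$ and $v\in\hat\partial p(x)$. Then $x$ lies in the relative interior of a face $Q$ of some $P_i$, and $\bar x\in Q$. The restriction $q$ of $q_i$ to the affine hull of $Q$ satisfies $\|\nabla q(x)\|\le\|v\|$. Also, $|q(x)-q(\bar x)|\le C\|\nabla q(x)\|^2$ near $\bar x$. This is immediate if $\nabla q(\bar x)\ne0$, and it follows by diagonalizing $q$ otherwise. There are finitely many faces, so passing to limits of Fr\'echet subgradients gives $\KL(1/2)$.
\end{proof}

\begin{thm}\label{thm:quad}
Let $F$ be a polynomial map of degree at most two, let $g$ be piecewise quadratic, and let $h\in\mathcal C$. For generic $b$, the function $f_b$ satisfies $\EB(1)$ and $\KL(1/2)$ at every critical point.
\end{thm}
\begin{proof}
Every $g_\lambda$ is piecewise quadratic. Apply Lemma~\ref{lem:plq} and Theorem~\ref{thm:main}.
\end{proof}

When $h$ is the indicator of $\{0\}^k\times\RR_-^{m-k}$, the theorem covers every quadratically constrained quadratic program for almost every right-hand side. Exceptional right-hand sides can be far worse. Minimizing $x_n^2$ subject to $x_{i+1}-x_i^2=b_i$, $i<n$, amounts at $b=0$ to minimizing $x_1^{2^n}$, whose KL exponent is $1-2^{-n}$.

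With $F(U,V)=\mathcal A(UV^T)$ for a linear map $\mathcal A$, the theorem covers matrix completion and sensing, nonnegative and sparse factorization, and their versions with an $\ell_1$ or Huber loss. It gives $\KL(1/2)$, for almost every target matrix, in the under-parameterized cases left open in \cite[Table 1]{JO26}. For sensing, one takes the range of $\mathcal A$ as the data space.

\begin{coro}\label{cor:pr}
Let $a_1,\dots,a_m\in\CC^n$, a linear map $\mathcal A:\RR^{n\times n}\to\RR^m$, an integer $r\ge1$ and $\rho\ge0$ be arbitrary. Consider
$$\min_{z\in\CC^n\cong\RR^{2n}}\ \frac12\sum_{j=1}^m\big(|a_j^Hz|^2-b_j\big)^2\qquad\text{and}\qquad\min_{U\in\RR^{n\times r}}\ \frac12\|\mathcal A(UU^T)-b\|^2+\frac\rho2\|U\|^2 .$$
For generic $b$, every bounded CR sequence for either problem converges at least Q-quadratically to a local minimizer. In particular, this holds with probability one if $b$ has a density.
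\end{coro}
\begin{proof}
The functions $g_\lambda$ and $h_\lambda$ are quadratic, so Theorem~\ref{thm:cr} applies.
\end{proof}

Boundedness is automatic in the first problem if the $a_j$ span $\CC^n$. It is automatic in the second if $\rho>0$ or if $\ker\mathcal A$ contains no nonzero positive semidefinite matrix. The degree in Theorem~\ref{thm:quad} cannot be raised.

\begin{prop}
Let $F(x_1,x_2)=(x_2-x_1^2,\ 2x_1^2x_2-x_2^2)$. For all $b$ in a nonempty open set, $f_b=\frac12\|F-b\|^2$ has a unique global minimizer, and $\EB(1)$ fails there.
\end{prop}
\begin{proof}
With $u=x_2-x_1^2$ we have $F=(u,\,x_1^4-u^2)$. Let $b=(c-2\mu c,\,-c^2-\mu)$ with $c\in\RR$ and $0<\mu<\frac12$. The Jacobian determinant of $(c,\mu)\mapsto b$ is $-(1-2\mu)-4c^2\ne0$, so these vectors form an open set. Expanding the square gives
$$f_b(x)-f_b(0,c)=\big(\tfrac12-\mu\big)(u-c)^2+\mu x_1^4+\tfrac12\big(x_1^4-u^2+c^2\big)^2 .$$
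Thus $(0,c)$ is the unique global minimizer, and the Hessian there is singular. By Lemma~\ref{lem:mb}, $\EB(1)$ would give a curve of critical points through $(0,c)$. These would all be global minimizers, which is impossible.
\end{proof}

\subsection{Spectral Regularizers and Constraints}
We call $p$ \emph{spectral piecewise quadratic} if $p(X)=\varphi(\sigma(X))$, where $\varphi$ is piecewise quadratic and one of the following holds:
\begin{itemize}
\item $X$ is rectangular, $\sigma(X)$ lists its singular values in decreasing order, and $\varphi$ is invariant under signed permutations;
\item $X$ is symmetric, $\sigma(X)$ lists its eigenvalues in decreasing order, and $\varphi$ is invariant under permutations.
\end{itemize}
Examples are the nuclear norm and the indicators of $\{\operatorname{rank}X\le r\}$, $\{X^TX=I\}$ and $\{X\succeq0\}$. For convex $\varphi$, the transfer of error bounds from $\varphi$ to $p$ appears in \cite{CDZ17}. In the symmetric case, read $V=U$ and $V'=U'$ below.

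\begin{fact}[\cite{L99,LS05}]\label{fact:spec}
For such $p$, we have $Y\in\partial p(X)$ if and only if $X=U\Diag(x)V^T$ and $Y=U\Diag(y)V^T$ for some orthogonal $U,V$ and some $x,y$ with $y\in\partial\varphi(x)$. By the invariance of $\varphi$, one can take $y=\sigma(Y)$.
\end{fact}

\begin{thm}\label{thm:spec}
Every spectral piecewise quadratic function belongs to $\mathcal C$. If $g,h\in\mathcal C$ and $F$ is affine, then for generic $b$ the function $f_b$ satisfies $\EB(1)$ and $\KL(1/2)$ at every critical point.
\end{thm}
\begin{proof}
The second statement is immediate from Theorem~\ref{thm:main}. For the first, $p$ is admissible because $\sigma$ is continuous and semialgebraic. Let $\bar Y\in\partial p(\bar X)$ and $\bar y=\sigma(\bar Y)$, and put $\tilde p=p-\langle\bar Y,\cdot\rangle$ and $\tilde\varphi=\varphi-\langle\bar y,\cdot\rangle$. Take $X$ near $\bar X$ and $Y\in\partial p(X)$ with $t=\|Y-\bar Y\|$ small, decomposed as in Fact~\ref{fact:spec} with $y=\sigma(Y)$. Since $\sigma$ is $1$-Lipschitz, the vector $y-\bar y\in\partial\tilde\varphi(x)$ has norm at most $t$, and $\|U\Diag(\bar y)V^T-\bar Y\|\le2t$.

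The orbit map $(U,V)\mapsto U\Diag(\bar y)V^T$ has constant rank on a compact group. By the constant rank theorem and compactness, there are orthogonal $U',V'$ with
$$\bar Y=U'\Diag(\bar y)V'^T,\qquad\|U-U'\|+\|V-V'\|\le Ct .$$
Lemma~\ref{lem:plq} gives an $x'\in\crit\tilde\varphi$ with $\|x-x'\|\le Ct$. By Fact~\ref{fact:spec}, $X'=U'\Diag(x')V'^T$ is critical for $\tilde p$, and $\|X-X'\|\le Ct$. This proves $\EB(1)$.

Skew-symmetric matrices have zero diagonal. Hence the function $(U,V)\mapsto\langle\bar Y,U\Diag(x)V^T\rangle$ is stationary on the group at $(U',V')$, where its value is $\langle\bar y,x\rangle$. It follows that
\begin{equation}\label{eq:val}
|\tilde p(X)-\tilde\varphi(x)|\le Ct^2 .
\end{equation}
If $\KL(1/2)$ failed, there would be $X_k\to\bar X$ and $Y_k\in\partial p(X_k)$ with $|\tilde p(X_k)-\tilde p(\bar X)|>kt_k^2$, which forces $t_k\to0$. Along a subsequence, $x_k\to\bar x\in\crit\tilde\varphi$, and \eqref{eq:val} gives $\tilde p(\bar X)=\tilde\varphi(\bar x)$. Then \eqref{eq:val} and $\KL(1/2)$ for $\tilde\varphi$ give $|\tilde p(X_k)-\tilde p(\bar X)|\le Ct_k^2$, a contradiction.
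\end{proof}

In particular, $\min\{\|\mathcal A(X)-b\|^2:\operatorname{rank}X\le r\}$ satisfies both conditions for every linear $\mathcal A$ and almost every $b$, including at critical points of rank less than $r$. Taking $h$ in Theorem~\ref{thm:quad} to be the indicator of $\{X\succeq0\}$ also covers nonconvex quadratic matrix inequalities with a generic constant term.

\subsection{Deep Linear Networks}
Let $W=(W_1,\dots,W_\ell)$ with $W_i\in\RR^{n_i\times n_{i-1}}$, and let $\mathcal A:\RR^{n_\ell\times n_0}\to\RR^m$ be linear. Consider
\begin{equation}\label{eq:deep}
f_b(W)=h\big(\mathcal A(W_\ell\cdots W_1)-b\big)+\frac\rho2\sum_{i=1}^\ell\|W_i\|^2,\qquad\rho>0 .
\end{equation}
For the squared loss, $\mathcal A$ equal to the identity, and sufficiently wide layers, \cite{CJW25} proves the error bound and determines the exceptional data explicitly. Here $\mathcal A$ and the widths are arbitrary.

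\begin{thm}\label{thm:deep}
Let $h\in\mathcal C$. For generic $b$, the function \eqref{eq:deep} satisfies $\EB(1)$ and $\KL(1/2)$ at every critical point. If $h=\frac12\|\cdot\|^2$, then for generic $b$ every CR sequence converges at least Q-quadratically to a local minimizer.
\end{thm}

With $\Lambda=-\mathcal A^*(\lambda)/\rho$, the function $g_\lambda/\rho$ equals
$$p(W)=\frac12\sum_{i=1}^\ell\|W_i\|^2-\langle\Lambda,W_\ell\cdots W_1\rangle .$$
For the squared loss, $f_b$ has bounded level sets. Theorem~\ref{thm:deep} therefore follows from Theorems~\ref{thm:main} and~\ref{thm:cr} and the next proposition.

\begin{prop}
For every $\Lambda$, the function $p$ satisfies $\EB(1)$ and $\KL(1/2)$ at every critical point.
\end{prop}
\begin{proof}
If $\ell\le2$, then $p$ is quadratic, so let $\ell\ge3$. The tuples of orthogonal matrices $(Q_0,\dots,Q_\ell)$ with $Q_\ell\Lambda Q_0^T=\Lambda$ form a compact group. It preserves $p$ through $W_i\mapsto Q_iW_iQ_{i-1}^T$, so the orbit of a critical point $W$ is a manifold of critical points. By Lemma~\ref{lem:mb}, it suffices to show that each $X\in\ker\nabla^2p(W)$ is tangent to this orbit.

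\emph{Normal form.} The critical point equations are
\begin{equation}\label{eq:crit}
W_i=(W_\ell\cdots W_{i+1})^T\Lambda\,(W_{i-1}\cdots W_1)^T,\qquad i=1,\dots,\ell .
\end{equation}
At every point, and for $i<\ell$, we have the identity
\begin{equation}\label{eq:bal}
(\nabla_{W_i}p)W_i^T-W_{i+1}^T\nabla_{W_{i+1}}p=W_iW_i^T-W_{i+1}^TW_{i+1}.
\end{equation}
At $W$ both sides vanish. Hence all $W_i$ have the same positive singular values $s_1,\dots,s_k$, and left singular vectors of $W_i$ serve as right singular vectors of $W_{i+1}$. Put $S=\Diag(s_1,\dots,s_k)$. In suitable orthonormal bases,
$$W_i=\begin{pmatrix}S&0\\0&0\end{pmatrix},\qquad\Lambda=\begin{pmatrix}S^{2-\ell}&0\\0&\Lambda'\end{pmatrix},\qquad X_i=\begin{pmatrix}A_i&B_i\\C_i&D_i\end{pmatrix},$$
where the form of $\Lambda$ comes from \eqref{eq:crit} with $i=1$ and $i=\ell$.

\emph{Linearized equations.} Differentiating \eqref{eq:bal} along $X$ gives
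\begin{equation}\label{eq:linbal}
A_iS+SA_i^T=A_{i+1}^TS+SA_{i+1},\qquad B_{i+1}=C_i^T .
\end{equation}
Differentiating \eqref{eq:crit} along $X$ expresses $X_i$ as a sum over $j\ne i$ of products in which $W_j$ is replaced by $X_j$. All other factors are block diagonal. Since $\ell\ge3$, one of them has a zero lower right block, so $D_i=0$. If $s_\alpha=s_\beta$, the $(\alpha,\beta)$ entry of the same equation reads $(A_i)_{\alpha\beta}=\sum_{j\ne i}(A_j)_{\beta\alpha}$. The numbers $u_i=(A_i)_{\alpha\beta}+(A_i)_{\beta\alpha}$ thus satisfy $2u_i=\sum_ju_j$ for all $i$. As $\ell\ne2$, this forces
\begin{equation}\label{eq:skew}
(A_i)_{\alpha\beta}=-(A_i)_{\beta\alpha}\quad\text{whenever }s_\alpha=s_\beta .
\end{equation}

\emph{$X$ is an infinitesimal rotation.} We seek skew-symmetric $\Theta_0,\dots,\Theta_\ell$ with $A_i=\Theta_iS-S\Theta_{i-1}$. The diagonal entries agree by \eqref{eq:skew}. For $\alpha<\beta$ and $\theta_i=(\Theta_i)_{\alpha\beta}$, the equations are
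$$(A_i)_{\alpha\beta}=s_\beta\theta_i-s_\alpha\theta_{i-1},\qquad(A_i)_{\beta\alpha}=-s_\alpha\theta_i+s_\beta\theta_{i-1}.$$
If $s_\alpha=s_\beta$, the two equations are equivalent by \eqref{eq:skew}, and we solve them recursively. Otherwise they amount to
$$(s_\beta^2-s_\alpha^2)\theta_i=(A_iS+SA_i^T)_{\alpha\beta},\qquad(s_\beta^2-s_\alpha^2)\theta_{i-1}=(A_i^TS+SA_i)_{\alpha\beta},$$
which are consistent for consecutive $i$ by \eqref{eq:linbal}. Now set $E_0=B_1^TS^{-1}$, $E_i=C_iS^{-1}$ for $i\ge1$, and
$$\Omega_i=\begin{pmatrix}\Theta_i&-E_i^T\\E_i&0\end{pmatrix}.$$
These matrices are skew-symmetric, and $X_i=\Omega_iW_i-W_i\Omega_{i-1}$.

\emph{The rotation fixes $\Lambda$.} Let $\Delta=\Omega_\ell\Lambda-\Lambda\Omega_0$, whose lower right block is zero. The curve $W_i(t)=e^{t\Omega_i}W_ie^{-t\Omega_{i-1}}$ has velocity $X$ at $t=0$. It solves \eqref{eq:crit} with $\Lambda$ replaced by $e^{t\Omega_\ell}\Lambda e^{-t\Omega_0}$. Differentiating at $t=0$ and using $\nabla^2p(W)X=0$, we obtain
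$$(W_\ell\cdots W_{i+1})^T\Delta\,(W_{i-1}\cdots W_1)^T=0 .$$
The cases $i=1$ and $i=\ell$ show that the first $k$ rows and columns of $\Delta$ vanish. Hence $\Delta=0$, so $W(t)$ lies in the orbit of $W$, and $X$ is tangent to it.
\end{proof}

\noindent{\bf Remark.} Theorems~\ref{thm:quad}--\ref{thm:deep} also give rates for first-order methods. Let $b$ be generic, and suppose that a bounded sequence in $\dom f_b$ satisfies, for some $c_1,c_2>0$,
$$f_b(x^{k+1})+c_1\|x^{k+1}-x^k\|^2\le f_b(x^k),\qquad\dist(0,\partial f_b(x^{k+1}))\le c_2\|x^{k+1}-x^k\| .$$
Then $\KL(1/2)$ implies that it converges R-linearly to a critical point \cite{FGP15}. These are the standard estimates for proximal gradient and proximal alternating methods.

\section{Conclusions}\label{sec:con}
Under Assumption~\ref{ass:main} and for generic data, a composite problem satisfies an error bound exactly when the two parts of its Lagrangian do. For quadratic models, and for the spectral and deep linear models above, both parts always do. For generic data, the local quadratic convergence of the CR method in phase retrieval and matrix recovery therefore needs neither random measurements nor the correct rank.

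Two questions remain open. The first is to bound the error bound constant in terms of the noise level. The second is to decide the error bound for $g_\lambda$ in tensor decompositions, to which Theorem~\ref{thm:main} reduces those problems for generic data.

\end{document}
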